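# Adaptive-Gain Observers under Nonstochastic Disturbances: Linear Regret and Its Removal via Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a known linear system with bounded adversarial disturbances, Pai and Zheng obtained $O(\log^2 T)$ regret against the best fixed Luenberger gain. Their predictor is not itself an observer. We show that no deterministic observer has such a guarantee. On every observable system, every deterministic rule for adapting the gain has $\Omega(T)$ regret, even with unbounded gains and unlimited memory. With $n$ states, its loss can be $\Omega(n)$ times that of the best fixed gain, and this factor is nearly tight when all states are measured. For randomized observers, the answer depends on when the gain is chosen. If it is chosen before the current measurement, the worst-case regret is $\tilde\Theta(\sqrt T)$. If it is chosen afterwards, bounded gains and one random choice among constantly many observers give $O(\log T)$ expected regret.

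## 1 Introduction

We consider one-step prediction of the outputs of a known linear dynamical system
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,\tag{1}$$
where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, and the disturbances are bounded but otherwise arbitrary.

The standard predictor for (1) is an observer, which runs the model and adds a gain times its latest prediction error. The best gain depends on the disturbances. Pai and Zheng [1, Corollary 1] showed that, when $\rho(A)\le1$, one can compete with the best gain in hindsight with regret $O(\log^2T)$. Their algorithm, FM-POLS, is *improper*: it regresses on $O(\log T)$ past outputs and uses an observer only to supply a hint.

Adaptive filters usually keep the observer and change its gain online. Examples are innovation-based adaptive Kalman filters [2], adaptive exponential smoothing [3], and KalmanNet, where a neural network outputs the gain [4]. This suggests a strengthening of [1]: *can an observer that only adapts its gain compete with the best fixed gain?*

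**Our Contribution.** The answer is no for deterministic observers. For randomized observers, it depends on whether the gain may depend on the measurement that it is applied to.

| Observer | Lower bound | Upper bound (every system) |
|---|---|---|
| Deterministic | $\Omega(T)$ on every system | $O(T)$ |
| Randomized, gain chosen before $y_t$ | $\Omega(\sqrt T)$ on a three-state system | $O(\sqrt{T\log T})$ |
| Randomized, gain chosen after $y_t$ | – | $O(\log T)$, with bounded gains |

The lower bounds allow arbitrary gains. They require the comparator class to contain a neighborhood of a deadbeat gain, which holds for the class of [1] once its norm parameter is large enough. We also bound the best deterministic *competitive ratio*. For $C=I_n$ and a comparator class with parameters polynomial in $n$, it lies between $(n-3)/4$ and $O(n\log n)$.

**Related Work.** Regret bounds for this type of prediction are usually obtained by passing to an autoregressive predictor [1, 5–8]. Among works that keep the filter structure, [9] bounds the worst-case loss of the Kalman filter, and [10] learns the gain of a score-driven filter online. The comparators in [10] are evaluated at the learner's own states, whereas ours follow their own trajectories, as in [1]. The linear lower bound of [11] concerns state estimation and relies on the model being unknown. We know of no earlier lower bound for gain adaptation with a known model.

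*Proper and Improper Learning.* A gap between proper and improper learners is known for logistic regression [12, 13]. Our lower bounds apply to a larger class than proper learners, since the gains need not be bounded or stabilizing.

*Tracking a Mixture.* Our upper bounds use exponential weights over a net of gains [14]. The $O(\sqrt{T\log T})$ bound is a routine use of lazy switching [15]. The logarithmic bound uses the regret–variance inequality of [16]. Xu [17] uses that variance term to pay for tracking a mixture of trajectories in online control. There the inputs are unconstrained. An observer can move only in proportion to its own error, and Theorem 1 shows that one observer cannot track the mixture.

**Organization.** Section 2 defines the problem. Sections 3 and 4 treat deterministic and randomized observers, and Section 5 concludes. Proofs not given in the text are in the appendix.

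**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The letter $c$ denotes positive constants that may change from line to line. These, and the constants in bounds stated in terms of $T$, depend only on $A$, $C$ and the parameters $\kappa,\gamma,C_w,C_v$ below. Signals other than $w_0$ vanish at times $t\le0$.

## 2 Problem Formulation

**Assumption 1 (System).** The pair $(A,C)$ is observable and known, $x_0=0$, and $\|w_t\|\le C_w$, $\|v_t\|\le C_v$ for known $C_w,C_v>0$.

We do not need the condition $\rho(A)\le1$ of [1].

**Definition 1 (Adaptive-Gain Observer).** An adaptive-gain observer starts at $\hat x_1=0$ and computes
$$\hat y_t=C\hat x_t,\qquad e_t=y_t-\hat y_t,\qquad \hat x_{t+1}=A\hat x_t+L_te_t .$$
It is *reactive* if $L_t\in\mathbb R^{n\times p}$ is any function of $y_{1:t}$ and a random seed. It is *predictable* if $L_t$ depends only on $y_{1:t-1}$ and the seed. It is *deterministic* if there is no seed.

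Reactive observers include every nonlinear correction that vanishes when $e_t=0$. They do not include methods that average several filters or rerun a filter on past data.

**Competing with Fixed Gains.** Let $A_L=A-LC$ and $\gamma\in(0,1)$. As in [1], the class $\mathcal L_{\kappa,\gamma}$ consists of the gains with $\|L\|\le\kappa$ and $A_L=PQP^{-1}$, where $\|Q\|\le1-\gamma$ and $\|P\|\|P^{-1}\|\le\kappa$. Thus $\|A_L^k\|\le\kappa(1-\gamma)^k$. We assume the class is nonempty, and a superscript $L$ refers to the observer with fixed gain $L$. Set
$$\mathrm{Loss}_T=\sum_{t=1}^T\|e_t\|^2,\qquad \mathrm{Loss}^\star_T=\inf_{L\in\mathcal L_{\kappa,\gamma}}\sum_{t=1}^T\|e^L_t\|^2,\qquad \mathrm{Reg}_T=\mathrm{Loss}_T-\mathrm{Loss}_T^\star .$$

**Interaction Protocol.** In [1], the adversary sees $\hat y_t$ before choosing $w_{t-1}$ and $v_t$. Against a deterministic observer, this is equivalent to fixing the disturbances in advance. In Section 4 they are fixed in advance, independently of the seed.

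**Reduced Coordinates.** We use the observer canonical form [18], arranged so that the output directions are orthonormal.

**Lemma 1 (Chain Form).** There are a gain $L_0$, an orthonormal basis $f_1,\dots,f_q$ of $\operatorname{range}C$, integers $\nu=n_1\ge\dots\ge n_q\ge1$, and vectors $g_i$ such that, with $A_0=A-L_0C$:

1. the vectors $A_0^jg_i$ with $0\le j<n_i$ form a basis of $\mathbb R^n$, and $A_0^{n_i}g_i=0$;
2. $CA_0^jg_i$ equals $f_i$ if $j=n_i-1$, and is zero otherwise.

The $n_i$ are the observability indices. Put $u_t=e_t^{L_0}$, $z_t=\hat x_t-\hat x_t^{L_0}$ and $B_t=L_t-L_0$. Every observer then satisfies
$$e_t=u_t-Cz_t,\qquad z_{t+1}=A_0z_t+B_te_t,\qquad z_1=0.\tag{2}$$
We call $Cz_t$ its prediction of $u_t$. A subscript $i$ on an output vector denotes its coordinate along $f_i$. By Lemma 1,
$$(Cz_t)_i=\sum_{k=1}^{n_i}\big(CA_0^{k-1}B_{t-k}e_{t-k}\big)_i .\tag{3}$$
In particular, a fixed $B=\sum_i g_ib_i^{\mathsf T}$ predicts $b_i^{\mathsf T}e_{t-n_i}$ in coordinate $i$.

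The disturbances $w_t=L_0u_t$ and $v_t=u_t$ produce any prescribed sequence $u_t$. Rescaling all signals preserves Definition 1. A lower bound may therefore use any sequence $u_t$ bounded independently of $T$, at the price of a constant factor in all losses.

We call $\mathcal L_{\kappa,\gamma}$ *rich* if it contains a neighborhood of $L_0$. Since $A_0$ is nilpotent, it is similar to a matrix of norm less than $1-\gamma$. Hence the class is rich for all large $\kappa$. For $A=C=1$, any $\kappa>1$ suffices.

**Lemma 2 (Finite Comparator Set).** There is a constant $M$ with $\|u_t\|,\|z_t^L\|,\|e_t^L\|\le M$ for all $t$ and all $L\in\mathcal L_{\kappa,\gamma}$. There is also a set $\mathcal N\subset\mathcal L_{\kappa,\gamma}$ with $|\mathcal N|\le(1+2\kappa T)^{np}$ whose best gain has loss at most $\mathrm{Loss}_T^\star+c$.

Both lemmas are proved in Appendix A.

## 3 Deterministic Gain Adaptation

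### 3.1 Linear Regret on Every System

Take two gains in $\mathcal L_{\kappa,\gamma}$ and write their predictions of $u_t$ as $m_t\pm D_t$. The adversary knows $m_t$ before round $t$, so it may choose $\epsilon_t=u_t-m_t$ in place of $u_t$. The two comparators lose $\sum_t\|\epsilon_t\mp D_t\|^2$, so
$$\mathrm{Reg}_T\ge\sum_{t=1}^T\big(\|e_t\|^2-\|\epsilon_t\|^2-\|D_t\|^2\big)+2\Big|\sum_{t=1}^T\langle\epsilon_t,D_t\rangle\Big| .\tag{4}$$

**Theorem 1 (Linear Regret).** Suppose Assumption 1 holds and $\mathcal L_{\kappa,\gamma}$ is rich. For every deterministic reactive observer, some admissible disturbance sequence gives $\mathrm{Reg}_T=\Omega(T)$.

The idea is that two comparators with opposite errors and opposite values of $B$ make the *same* correction. An observer that predicts between them, and turns out to be right, has no error with which to make it.

*Proof.* Take $B^\pm=\pm\beta\sum_ig_if_i^{\mathsf T}$. Here $\beta>0$ is small enough that $L_0+B^\pm\in\mathcal L_{\kappa,\gamma}$ and $\beta^2\le1/(8q\nu)$. In coordinate $i$ at time $t+n_i$, these gains predict $\pm\beta(\epsilon_{t,i}\mp D_{t,i})$. Therefore
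$$D_{t+n_i,i}=\beta\epsilon_{t,i},\qquad m_{t+2n_i,i}=-\beta^2\epsilon_{t,i}.$$
Let $d_t=Cz_t-m_t$, so that $e_t=\epsilon_t-d_t$. By (4),
$$\mathrm{Reg}_T\ge\sum_{t=1}^T\big(\|d_t\|^2-2\langle d_t,\epsilon_t\rangle-\beta^2\|\epsilon_t\|^2\big).$$
The adversary starts with $\epsilon_1=f_1$, which contributes $-\beta^2$ and which we count as a strike. Afterwards it makes one of two moves.

- *Strike.* If $|d_{t,i}|\ge\beta^2$ for some $i$, it plays $\epsilon_t=-\operatorname{sign}(d_{t,i})f_i$. The summand is at least $\beta^2$.
- *Copy.* Otherwise it plays $\epsilon_t=d_t$. Then $e_t=0$, and the summand is $-(1+\beta^2)\|d_t\|^2\ge-2q\beta^4$.

Suppose a strike in coordinate $i$ at time $t$ is followed by $2n_i-1$ copies. Then (3) gives $(Cz_{t+2n_i})_i=0$, while $|m_{t+2n_i,i}|=\beta^2$. So round $t+2n_i$ is a strike. There are thus at least $T/(2\nu)$ strikes, and
$$\mathrm{Reg}_T\ge\beta^2\Big(\frac T{2\nu}-2\Big)-2q\beta^4T\ge\beta^2\Big(\frac T{4\nu}-2\Big).$$
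Finally, $\|u_t\|\le\|\epsilon_t\|+\|m_t\|\le2$, so the sequence is admissible after rescaling. ∎

**Remark 1 (Scope).** The adversary only needs to see $\hat y_t$. Under the protocol of [1], the theorem therefore also holds pathwise for randomized observers.

If the gains are bounded, copying need not be exact. A small enough constant error on copy rounds gives $|(Cz_{t+2n_i})_i|\le\beta^2/4$ by (3). The proof then applies with strike threshold $3\beta^2/4$ and a smaller $\beta$.

### 3.2 From Regret to Competitive Ratio

Theorem 1 leaves open whether gain adaptation can stay within a small factor of the best loss. In general it cannot.

**Theorem 2 (Competitive Ratio).** Suppose Assumption 1 holds.

(a) Let $C=I_n$, $n\ge4$, $\gamma\le1/2$, $\kappa\ge4n+\|A\|$, and let $T$ be a multiple of 4. For every deterministic reactive observer, some admissible sequence gives both $\mathrm{Loss}_T\ge cT$ and
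$$\mathrm{Loss}_T\ge\frac{n-3}4\,\mathrm{Loss}_T^\star .$$

(b) Some deterministic reactive observer guarantees $\mathrm{Loss}_T\le\varrho\,\mathrm{Loss}_T^\star+O(\log T)$. Up to a universal constant, one can take $\varrho=n^2\log(2/\gamma)$ for every system, and $\varrho=n\log(2\kappa/\gamma)$ when $C=I_n$.

For example, take $A=C=I_n$, $\kappa=5n$ and $\gamma=1/2$. The optimal ratio for observers is $\tilde\Theta(n)$, whereas FM-POLS has ratio 1.

In part (b), the observer jumps to the state of a comparator whenever its error is nonzero. That state must remain safe however long the adversary then copies. The next lemma provides it.

**Lemma 3 (Safe Comparator State).** Suppose $k_0\ge1$ and $\chi\ge1$ satisfy
$$\sum_{k\ge0}\|CA_L^kx\|^2\le\chi\sum_{k<k_0}\|CA_L^kx\|^2\qquad\text{for all }x\in\mathbb R^n,\ L\in\mathcal N.\tag{5}$$
Let $R=2(n+1)(k_0+\log\chi)$. For any distribution $\pi$ on $\mathcal N$ and any states $z^L$, there is $L'\in\mathcal N$ such that the vectors $\psi_k=CA_L^k(z^{L'}-z^L)$, with $L\sim\pi$, satisfy
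$$\|\mathbb E\psi_k\|^2\le R\Big(\operatorname{Var}\psi_k+\sum_{j<k}\mathbb E\|\psi_j\|^2\Big)\qquad\text{for all }k\ge0 .$$

Lemma 3 and Theorem 2 are proved in Appendix B.

## 4 Randomized Gain Adaptation

### 4.1 Predictable Gains

A randomized observer can imitate the common correction of two comparators by correlating its gain with its own error. If the gain is fixed before the measurement, the next lemma limits how cheaply this can be done.

**Lemma 4 (Two-Round Bound).** Let $n_q=1$ and let the observer be predictable. Condition on the seed and the past before round $t$. Suppose $u_t=m+s\sum_i\sigma_if_i$, where $m\in\operatorname{range}C$ and $s>0$ are fixed and the $\sigma_i$ are independent uniform signs. Suppose $u_{t+1,q}$ is independent of these signs, with mean $\lambda$ and variance $\varsigma^2$. Then
$$\mathbb E\big[\|e_t\|^2+\|e_{t+1}\|^2\big]\ge qs^2+\varsigma^2+2s|\lambda|-s^2 .$$

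*Proof.* The vector $d=Cz_t-m$ is fixed. By (3), $(Cz_{t+1})_q=\langle b,e_t\rangle$ for a fixed $b\in\operatorname{range}C$. Counting only coordinate $q$ in round $t+1$, the expected loss is at least
$$qs^2+\|d\|^2+\varsigma^2+s^2\|b\|^2+(\lambda+\langle b,d\rangle)^2 .$$
Let $a=|\langle b,d\rangle|$. Then $\|d\|^2+s^2\|b\|^2\ge2sa$, and the last square is at least $(|\lambda|-a)^2\ge2s(|\lambda|-a)-s^2$. ∎

**Theorem 3 (Polynomial Regret for Predictable Gains).** Suppose Assumption 1 holds.

(a) Some randomized predictable observer with gains in $\mathcal L_{\kappa,\gamma}$ has $\mathbb E\,\mathrm{Reg}_T=O(\sqrt{T\log T})$ on every admissible sequence.

(b) If $\mathcal L_{\kappa,\gamma}$ is rich and $n_q=1<n_1$, every randomized predictable observer has $\mathbb E\,\mathrm{Reg}_T=\Omega(\sqrt T)$ on some admissible sequence.

(c) If $\mathcal L_{\kappa,\gamma}$ is rich and $n_q=1$, the same holds with $\Omega(T^{1/3})$.

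Part (b) covers a double integrator alongside a single integrator, with both positions measured. Part (c) covers the scalar system $A=C=1$. The proofs, in Appendix C.1, make the first sum in (4) nearly nonnegative in expectation while the second sum fluctuates.

### 4.2 Reactive Gains via a Bank of Observers

**Theorem 4 (Logarithmic Regret with Bounded Gains).** Under Assumption 1, there are constants $N$ and $K$, independent of $T$, with the following property. For every $T\ge2$ there are $N$ deterministic reactive observers, with all gains of norm at most $K$, whose regrets satisfy
$$\frac1N\sum_{j=1}^N\mathrm{Reg}_T^{(j)}=O(\log T)$$
on every admissible sequence. Running one of them, chosen uniformly at the start, thus gives expected regret $O(\log T)$.

For a rich class, each of these observers has linear regret on some sequence, by Theorem 1. We keep their predictions apart, so that the adversary can copy only one at a time and the others can compensate.

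In this subsection and Appendices C.2–C.4, states are written in the basis of Lemma 1, with the Euclidean norm of those coordinates. Then $A_0$ shifts coordinates, and $\|A_0\|,\|C\|\le1$. This change of norm affects only constants, including $M$.

Let $\pi_t(L)\propto\exp(-\eta\sum_{k<t}\|e_k^L\|^2)$ on $\mathcal N$, with $\eta=\gamma/(8M^2)$. Under $\pi_t$, let $\bar z_t$ be the mean of $z_t^L$, and let $h_t\in\mathbb R^n$ be its vector of coordinatewise standard deviations. Put
$$\bar e_t=u_t-C\bar z_t,\qquad s_t^2=\|Ch_t\|^2=\operatorname{Var}_{\pi_t}e_t^L,\qquad r_t^2=\mathbb E_{\pi_t}\|e_t^L\|^2=\|\bar e_t\|^2+s_t^2 .$$

**Lemma 5 (Reference Trajectory).** The following hold:

1. $\sum_{t\le T}(\|\bar e_t\|^2+s_t^2/2)\le\mathrm{Loss}_T^\star+O(\log T)$;
2. $\|\bar z_{t+1}-A_0\bar z_t\|+\|h_{t+1}-A_0h_t\|\le cr_t$.

Fix an odd $N\ge3$, and set $\theta=1/(24N^5)$ and $\omega_j=(2j-N-1)/(2N)$. We write the state of observer $j$ as
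$$z_t^j=\bar z_t+\omega_jh_t+\ell_t^j$$
and call $\ell_t^j$ its *lag*. The algorithm below marks certain observers as *stalled*, defines a number $\tau_t\ge0$, and maintains
$$\begin{gathered}\sum_j\ell_t^j=0,\qquad \|\ell_t^j\|\le\frac{2\tau_t}N\ \text{ unless $j$ was stalled in round }t-1,\\ \|Cz_t^j-Cz_t^k\|\ge6\theta(s_t+\tau_t)\quad\text{for }j\ne k.\end{gathered}\tag{6}$$

**Algorithm 1 (Separated Observer Bank).** Start with $\ell_1^j=0$ and $\tau_1=0$. After observing $y_t$:

1. Call observer $j$ stalled if $\|e_t^j\|<\theta(r_t+\tau_t)$.
2. If none is stalled, set $\tau_{t+1}=0$ and all $\ell_{t+1}^j=0$.
3. If $i$ is stalled, set $B_t^i=0$, which determines $\ell_{t+1}^i$. Put $\tau_{t+1}=\|\ell_{t+1}^i\|$, and choose the other lags so that (6) holds at time $t+1$.
4. Move each observer that is not stalled to its prescribed state, using the smallest rank-one $B_t^j$ that does so.

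**Lemma 6 (Feasibility).** At most one observer is stalled in each round, steps 2 and 3 can maintain (6), and step 4 is possible with $\|B_t^j\|\le c/\theta$.

**Lemma 7 (Total Lag).** There is a constant $c_1$, independent of $N$ and $T$, such that $\sum_{t\le T}\tau_t^2\le c_1\sum_{t\le T}s_t^2$ whenever $N$ exceeds a constant.

*Proof of Theorem 4.* The deviations $\omega_jCh_t+C\ell_t^j$ sum to zero over $j$, and $N^{-1}\sum_j\omega_j^2\le1/12$. By (6),
$$\frac1N\sum_j\|e_t^j\|^2=\|\bar e_t\|^2+\frac1N\sum_j\|\omega_jCh_t+C\ell_t^j\|^2\le\|\bar e_t\|^2+\frac{s_t^2}6+\frac{6\tau_t^2}N .$$
Take $N\ge18c_1$ large enough for Lemma 7. The sum over $t$ is then at most $\sum_t(\|\bar e_t\|^2+s_t^2/2)$, and Lemma 5 bounds the regret. Lemma 6 bounds the gains. ∎

## 5 Conclusion

The guarantee of Pai and Zheng cannot be attained by deterministically adapting an observer's gain, even up to a dimension-free factor in the loss. Randomization restores logarithmic expected regret if the gain may react to the current measurement, and in general not otherwise.

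Some questions remain open. For predictable gains, our bounds leave the scalar rate between $T^{1/3}$ and $\sqrt{T\log T}$, and we have no lower bound when all observability indices exceed one. The constant $K$ in Theorem 4 may be much larger than $\kappa$. Our upper bounds also simulate $T^{O(np)}$ comparators, so they are not efficient in high dimension.

## A Omitted Details for Section 2

### A.1 Proof of Lemma 1 (Chain Form)

Let $V_k=\{x:CA^jx=0\text{ for }0\le j\le k-2\}$ and $F_k=CA^{k-1}V_k$. Then $V_1=\mathbb R^n$, and $V_{n+1}=\{0\}$ by observability. Since $AV_{k+1}\subset V_k$, we have $F_{k+1}\subset F_k$.

Choose an orthonormal basis $f_i$ of $F_1$ such that each $F_k$ is spanned by an initial segment. Let $n_i=\max\{k:f_i\in F_k\}$, and pick $g_i\in V_{n_i}$ with $CA^{n_i-1}g_i=f_i$.

The map $CA^{k-1}:V_k\to F_k$ has kernel $V_{k+1}$. It sends the vectors $A^{n_i-k}g_i$ with $n_i\ge k$ to a basis of $F_k$. Downward induction on $k$ shows that the $A^jg_i$ with $j<n_i$ form a basis of $\mathbb R^n$.

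Set $L_0=\sum_iA^{n_i}g_if_i^{\mathsf T}$. Then $A_0^jg_i=A^jg_i$ for $j<n_i$, and $A_0^{n_i}g_i=0$. ∎

### A.2 Proof of Lemma 2 (Finite Comparator Set)

The error $x_t-\hat x_t^{L_0}$ evolves under the nilpotent matrix $A_0$ with bounded input $w_t-L_0v_t$. Hence $u_t$ is bounded. Since $z^L_{t+1}=A_Lz_t^L+(L-L_0)u_t$, so are $z_t^L$ and $e_t^L$. For two gains in the class,
$$z_{t+1}^L-z_{t+1}^{L'}=A_L(z_t^L-z_t^{L'})+(L-L')e_t^{L'} .$$
Their total losses therefore differ by at most $cT\|L-L'\|$. Take $\mathcal N$ to be a maximal $1/T$-separated subset of the class. The usual volume argument bounds its size. ∎

## B Omitted Details for Section 3

### B.1 Proof of Theorem 2(a)

Here $L_0=A$ and $A_0=0$, so an observer predicts $B_te_t$ in round $t+1$. Let $k=\lfloor n/2\rfloor-1$ and $\Lambda=2k$. Write vectors as $(a,b,o)\in\mathbb R\times\mathbb R^k\times\mathbb R^{k+1}$. If $n$ is odd, the last block has one more coordinate, which the matrices below ignore.

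Let $\iota_1,\dots,\iota_k$ be the standard basis of $\mathbb R^k$. Define $k$ comparators by
$$B^j(a,b,o)=\big(0,\ a\iota_j,\ \Lambda(b-b_j\iota_j,\,-b_j)\big).$$
We have $\|B^j\|\le2k$. With $P=\operatorname{diag}(1,2I,4\Lambda I)$, we also have $\|P^{-1}B^jP\|\le1/2$ and $\|P\|\|P^{-1}\|=8k\le4n$. Hence $A+B^j\in\mathcal L_{\kappa,\gamma}$.

The adversary plays episodes of four rounds. In round 2 it copies the learner's prediction if that has squared norm below $k$, and otherwise it plays $0$. Write $(a,d,o)$ for what it plays. The episode is as follows.

| Round | $u_t$ | Error of comparator $j$ |
|---|---|---|
| 1 | $(1,0,0)$ | $(1,0,0)$ |
| 2 | $(a,d,o)$ | $(a,\ d-\iota_j,\ o)$ |
| 3 | $(0,0,\Lambda(d,1))$ | $(0,\ -a\iota_j,\ \Lambda d_j(\iota_j,1))$ |
| 4 | $(0,0,\Lambda(0,a))$ | $0$ |

All comparators thus predict $0$ at the start of each episode, and $\|u_t\|\le\Lambda\sqrt{k+1}$.

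If the adversary does not copy, the learner loses at least $k$ in round 2, and each comparator loses $2$ in total.

If it copies, the learner must predict $0$ in round 3 and loses $4k^2(1+\|d\|^2)$. The average comparator loses at most
$$1+(2k+2)+k+2\Lambda^2\|d\|^2/k\le8k(1+\|d\|^2).$$

In both cases the learner loses at least $k$, and at least $k/2\ge(n-3)/4$ times the comparators' average. Sum over episodes and rescale. ∎

### B.2 Proof of Lemma 3 (Safe Comparator State)

Define linear maps on $\mathbb R^{n+1}$ by $G_k^L(z,a)=CA_L^k(z-az^L)$. Put
$$\bar G_k=\mathbb EG_k^L,\qquad V_k=\mathbb E(G_k^L-\bar G_k)^{\mathsf T}(G_k^L-\bar G_k),\qquad Q_k=\sum_{j<k}\mathbb E(G_j^L)^{\mathsf T}G_j^L,$$
and $W_k=Q_k+V_k$. Then $Q_k\preceq W_k\preceq Q_{k+1}$.

For $L$ in the support of $\pi$, let $\zeta=(z^L,1)$. Call $L$ *$k$-bad* if $\|\bar G_k\zeta\|^2>R\,\zeta^{\mathsf T}W_k\zeta$. We need a gain that is not $k$-bad for any $k$.

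We have $G_k^L\zeta=0$, and the rows of $G_k^L-\bar G_k$ lie in the range of $W_k$. Writing $W_k^+$ for the pseudoinverse,
$$\|\bar G_k\zeta\|^2=\|(G_k^L-\bar G_k)\zeta\|^2\le\|(G_k^L-\bar G_k)(W_k^+)^{1/2}\|_F^2\;\zeta^{\mathsf T}W_k\zeta .$$
For a $k$-bad gain, the squared Frobenius norm exceeds $R$. Markov's inequality gives
$$\pi(k\text{-bad})\le\operatorname{tr}(W_k^+V_k)/R .$$

For $k<k_0$ the trace is at most $n+1$. For $k\ge k_0$, (5) gives $Q_{k_0}\preceq Q_k\preceq\chi Q_{k_0}$, so all these matrices have the same range. On that range, $1-x\le-\log x$ yields
$$\operatorname{tr}(W_k^{-1}V_k)\le\log\frac{\det W_k}{\det Q_k}\le\log\frac{\det Q_{k+1}}{\det Q_k}.$$
These terms sum to at most $(n+1)\log\chi$. The bad gains therefore have total probability at most $1/2$. ∎

### B.3 Proof of Theorem 2(b)

**The observer.** End an epoch at each round with $e_t\ne0$. At such a round, a rank-one gain can move the observer to any state. At the start $a$ of an epoch, let $\pi(L)\propto\exp(-\eta'\sum_{t<a}\|e_t^L\|^2)$ on $\mathcal N$, with $\eta'$ fixed below. The observer starts the epoch at the state $z_a^{L'}$ given by Lemma 3. At $a=1$ all states are zero, so no move is needed.

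**One epoch.** Suppose the epoch ends at time $a+k$ with error $e$. The observer's earlier errors in the epoch vanish, so $z_t-z_t^L$ evolves under $A_L$. Comparator $L$ thus has errors $\psi_0,\dots,\psi_{k-1},e+\psi_k$. By Cauchy–Schwarz and Lemma 3,
$$\|e\|^2\le(1+R)\Big(\|e+\mathbb E\psi_k\|^2+\frac{\|\mathbb E\psi_k\|^2}R\Big)\le(1+R)\,\mathbb E\Big[\|e+\psi_k\|^2+\sum_{j<k}\|\psi_j\|^2\Big].$$
The last expectation is the $\pi$-average comparator loss in the epoch. An unfinished final epoch costs the observer nothing.

**Summing over epochs.** The $\psi_j$ decay geometrically, so every comparator's loss in an epoch is at most a constant $M'$. Take $\eta'=1/M'$. Since $e^{-x}\le1-x/2$ on $[0,1]$, telescoping the total weight bounds the sum of the $\pi$-average losses by
$$2\min_{L\in\mathcal N}\sum_t\|e_t^L\|^2+2M'\log|\mathcal N| .$$
With Lemma 2, this proves the claim for $\varrho=2(1+R)$.

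**Verifying (5).** For $C=I_n$, take $k_0=1$ and $\chi=\kappa^2/\gamma$.

In general, let $Y(\zeta)=\sum_kCA_L^kx\,\zeta^k$, let $Y_{<n}$ be its first $n$ terms, and let $\delta(\zeta)=\det(I-\zeta A_L)$. The product $\delta Y$ is a polynomial of degree below $n$, so it is a truncation of $\delta Y_{<n}$. On the unit circle, $\gamma^n\le|\delta|\le2^n$. Parseval's identity gives (5) with $k_0=n$ and $\chi=(2/\gamma)^{2n}$. ∎

## C Omitted Details for Section 4

### C.1 Proof of Theorem 3 (Predictable Gains)

**Part (a).** Split time into blocks of constant length $b$, where $\kappa(1-\gamma)^b\le1/2$. On each block use one gain from $\mathcal N$, distributed according to exponential weights on the comparators' earlier losses, with rate $\eta'=\sqrt{\log T/T}$. Consecutive distributions differ by $O(\eta')$ in total variation. Couple the draws maximally, so that the expected number of switches is $O(\eta'T)$.

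The choice of $b$ keeps $z_t$ bounded. While gain $L$ is in use, $z_t-z_t^L$ evolves under $A_L$, so each switch adds $O(1)$ to the loss. The standard bound for exponential weights [14] gives expected regret $O(\log|\mathcal N|/\eta'+\eta'T)$.

For (b) and (c), it suffices to give a bounded random sequence, independent of the seed, with large expected regret. In both, $\beta>0$ is small enough that the two comparators belong to the class, and all random signs are independent and uniform.

**Part (b).** Take $B^\pm=\pm\beta(g_1+g_q)f_1^{\mathsf T}$. Then
$$D_{t+\nu,1}=D_{t+1,q}=\beta\epsilon_{t,1},\qquad m_{t+\nu,1}=m_{t+1,q}=-\beta D_{t,1},$$
and all other coordinates vanish.

At time $t_j=1+j\nu$, $j\ge0$, let all $q$ coordinates of $\epsilon_{t_j}$ be random signs, and call the first one $\xi_j$. Set $\epsilon_{t_j+1}=(\xi_j'-\xi_{j-1})f_q$, where $\xi'_j$ is a fresh sign and $\xi_{-1}=0$. In all other rounds, $\epsilon_t=0$. Since $\nu\ge2$ and $q\ne1$,
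$$D_{t_j}=\beta\xi_{j-1}f_1,\qquad D_{t_j+1}=\beta\xi_jf_q,\qquad u_{t_j+1,q}=\xi_j'-(1+\beta^2)\xi_{j-1},$$
and $D_t=0$ in all other rounds.

For $j\ge1$, apply Lemma 4 with $s=\varsigma=1$ and $|\lambda|=1+\beta^2$. The learner's expected loss in rounds $t_j$ and $t_j+1$ is at least $q+2+2\beta^2$. This equals the expected sum of $\|\epsilon_t\|^2+\|D_t\|^2$ over those rounds. So the first sum in (4) has expectation at least $-O(1)$.

The same two rounds contribute $\beta\xi_j\xi_j'$ to the second sum. By Khintchine's inequality, its absolute value has expectation $\Omega(\sqrt T)$.

**Part (c).** Take $B^\pm=\pm\beta g_qf_q^{\mathsf T}$, so that $D_{t+1}=\beta\epsilon_{t,q}f_q$ and $m_{t+1}=-\beta D_t$.

Let $J\ge3$ and $\vartheta=\pi/J$. Let $k_j$ be the Markov chain on $\{1,\dots,J-1\}$ with
$$\Pr(k\to k\pm1)=\frac{\sin((k\pm1)\vartheta)}{2\cos\vartheta\,\sin(k\vartheta)},$$
started from its reversible law $(2/J)\sin^2(k\vartheta)$. Put $\alpha_j=1+k_j/J\in[1,2]$. Its drift is
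$$\mu_j=\mathbb E[\alpha_{j+1}-\alpha_j\mid k_j]=J^{-1}\tan\vartheta\cot(k_j\vartheta),$$
so $\mathbb E\mu_j^2\le2J^{-2}\tan^2\vartheta=O(J^{-4})$.

Set $\epsilon_{2j+1}=(-1)^j\alpha_jf_q$. Let $\epsilon_{2j+2}$ be $\alpha_j$ times a vector of $q$ random signs, independent of the chain, and call the last sign $\xi_j$. Then $u_{2j+3,q}=(-1)^{j+1}(\alpha_{j+1}+\beta^2\alpha_j)$.

Apply Lemma 4 to rounds $2j+2$ and $2j+3$, with $s=\alpha_j$ and $|\lambda|=(1+\beta^2)\alpha_j+\mu_j$. The learner's conditional expected loss is at least
$$q\alpha_j^2+\varsigma^2+(\alpha_j+\mu_j)^2+2\beta^2\alpha_j^2-\mu_j^2 .$$
Without the term $-\mu_j^2$, this is the conditional expected sum of $\|\epsilon_t\|^2+\|D_t\|^2$ over the two rounds.

These rounds contribute $\beta(-1)^j\xi_j\alpha_j(\alpha_j-\alpha_{j+1})$ to the second sum in (4), a term of magnitude at least $\beta/J$. Conditioning on the chain and using Khintchine's inequality,
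$$\mathbb E\,\mathrm{Reg}_T\ge c\sqrt T/J-O(T/J^4)-O(1).$$
Take $J$ to be a large constant times $T^{1/6}$, rounded up. ∎

### C.2 Proof of Lemma 5 (Reference Trajectory)

All expectations here are under $\pi_t$. Let $X=\|e_t^L\|^2\in[0,M^2]$. Then
$$\operatorname{Var}X\le\mathbb E(X-\|\bar e_t\|^2)^2\le4M^2s_t^2 .$$
Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\log\mathbb Ee^{-\eta X}\le-\eta r_t^2+4\eta^2M^2s_t^2\le-\eta\big(\|\bar e_t\|^2+s_t^2/2\big).$$
Telescoping and Lemma 2 give part 1.

For part 2, $z_{t+1}^L-A_0z_t^L=(L-L_0)e_t^L$ has $L^2(\pi_t)$ norm at most $cr_t$. Means and standard deviations are 1-Lipschitz in $L^2$, and $A_0$ shifts coordinates. So under $\pi_t$, the mean and the standard deviations of $z_{t+1}^L$ are within $cr_t$ of $A_0\bar z_t$ and $A_0h_t$.

It remains to pass from $\pi_t$ to $\pi_{t+1}$. The density is $\varphi=e^{-\eta X}/\mathbb Ee^{-\eta X}$, and $\delta=\|\varphi-1\|_{L^2}$ satisfies $\delta\le\min\{1,4\eta Ms_t\}$. Let $Z$ be a coordinate of $z_{t+1}^L$, centered under $\pi_t$, with standard deviation $\sigma$. Then $|Z|\le2M$.

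The mean of $Z$ changes by $|\mathbb E(\varphi-1)Z|\le\sigma\delta$. Its new standard deviation $\sigma'$ satisfies
$$|\sigma'^2-\sigma^2|\le|\mathbb E(\varphi-1)Z^2|+\sigma^2\delta^2\le4M\sigma\delta .$$
Hence $|\sigma'-\sigma|\le4M\delta$. Both changes are at most $cs_t\le cr_t$. ∎

### C.3 Proof of Lemma 6 (Feasibility)

Condition (6) holds at $t=1$. Assume it at time $t$, so that every lag has norm at most $\tau_t$.

**At most one stall.** Since $\bar e_t=e_t^j+\omega_jCh_t+C\ell_t^j$, every $j$ satisfies
$$r_t\le\|e_t^j\|+2s_t+\|\ell_t^j\| .\tag{7}$$
If $j$ is stalled, then (7) and $\theta\le1/3$ give $r_t+\tau_t\le3(s_t+\tau_t)$. Thus
$$\|e_t^j\|<3\theta(s_t+\tau_t).\tag{8}$$
Two stalled observers would contradict the separation in (6).

**Restoring (6).** In step 2, the predictions are at least $s_{t+1}/N$ apart, which suffices.

For step 3, we drop the time index $t+1$. Assign the numbers $\pm1,\dots,\pm(N-1)/2$ to the observers $j\ne i$, calling them $a_j$, and put $a_i=0$. Let $g$ be a unit vector with $\|Cg\|=1$. For $\zeta\in[0,1]$, set
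$$\ell^j=-\frac{\ell^i}{N-1}+\frac{\zeta a_j\tau}{N^2}\,g\qquad(j\ne i).$$
The lags sum to zero, and $\|\ell^j\|\le2\tau/N$ for $j\ne i$.

For each pair of observers, the predictions are closer than $\tau/N^4$ only on an interval of $\zeta$ of length at most $2/N^2$. There are fewer than $N^2/2$ pairs, so some $\zeta$ avoids all these intervals. For that $\zeta$, the smallest distance $\Delta$ between predictions satisfies $\Delta\ge\tau/N^4$. It also satisfies $\Delta\ge s/N-2\tau$. Hence $s+\tau\le4N^5\Delta$, which is the separation in (6).

**Bounded gains.** Lemma 5 gives $\tau_{t+1}\le\tau_t+cr_t$. It follows that
$$\|z_{t+1}^j-A_0z_t^j\|\le cr_t+\tau_{t+1}+\tau_t\le c(r_t+\tau_t).$$
If $j$ is not stalled, this is at most $(c/\theta)\|e_t^j\|$. In particular, no move is required when $e_t^j=0$. ∎

### C.4 Proof of Lemma 7 (Total Lag)

All constants here are independent of $N$. Consider a maximal run of rounds $[a,b]\subset[1,T-1]$ in which the same observer $i$ is stalled. Then $\|\ell_a^i\|\le2\tau_a/N$, and $\tau_t=\|\ell_t^i\|$ for $a<t\le b+1$. Put
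$$\Gamma=\|\ell_a^i\|^2+\sum_{t=a}^b\big(s_t^2+\|e_t^i\|^2\big).$$
During the run $z_{t+1}^i=A_0z_t^i$, so Lemma 5 gives
$$\|\ell_{t+1}^i-A_0\ell_t^i\|\le cr_t .\tag{9}$$
We claim that $\sum_{t=a}^br_t^2\le c\Gamma$.

**The first $\nu$ rounds.** Applying (7) and (9) alternately, at most $\nu$ times, gives $r_t^2\le c\Gamma$ for $a\le t\le\min\{b,a+\nu-1\}$.

**Later rounds.** For $L\in\mathcal N$, let $B=L-L_0$ and $\delta_t=z_t^i-z_t^L$. During the run,
$$e_t^L=e_t^i+C\delta_t,\qquad \delta_{t+1}=A_0\delta_t-Be_t^L=A_L\delta_t-Be_t^i .$$
Since $A_0^\nu=0$, the first form of the recursion gives $\|\delta_{a+\nu}\|\le c\sum_{k=a}^{a+\nu-1}\|e_k^L\|$. The second form then gives, for $a+\nu\le t\le b$,
$$\|e_t^L\|\le ce^{-\gamma(t-a)}\sum_{k=a}^{a+\nu-1}\|e_k^L\|+c\sum_{k=a}^te^{-\gamma(t-k)}\|e_k^i\| .$$
By the choice of $\eta$, we have $\pi_t\le e^{\gamma(t-k)}\pi_k$ for $k\le t$. Taking $L^2(\pi_t)$ norms,
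$$r_t\le ce^{-\gamma(t-a)/2}\sum_{k=a}^{a+\nu-1}r_k+c\sum_{k=a}^te^{-\gamma(t-k)}\|e_k^i\| .$$
Squaring, summing over $t$, and using Young's convolution inequality proves the claim.

**Summing over runs.** By (9), nilpotency of $A_0$, and the claim,
$$\sum_{t=a+1}^{b+1}\tau_t^2\le c\Big(\|\ell_a^i\|^2+\sum_{t=a}^br_t^2\Big)\le c\Gamma .$$
The runs are disjoint, and $\tau_t=0$ unless $t-1$ lies in a run. Summing over runs and using (8),
$$\sum_{t\le T}\tau_t^2\le c\sum_{t\le T}s_t^2+c\,(N^{-2}+\theta^2)\sum_{t\le T}\tau_t^2 .$$
Once $N$ exceeds a constant, the last coefficient is at most $1/2$, and that term can be moved to the left. ∎
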